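\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vn}{v^{\mathrm{naive}}}
\newcommand{\vr}{v^{\mathrm{residual}}}

\title{Simplifying the Residual Compression Error Bound\\ with a Single Gain Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel diffusion inference saves bandwidth by compressing the change in an activation instead of the activation itself. The main theoretical result of CompactFusion (Luo et al., 2025) quantifies the benefit as a ratio of two steady-state error bounds, obtained from two recurrences under a stationarity assumption. We give a shorter proof. Our key observation is that only the steps at which the error does not fall need to be examined. At such a step, one \textbf{gain inequality} bounds the total error by a fixed multiple of the energy entering the compressor, whichever scheme is used. Both bounds and their ratio follow in a few lines, with the original constants and the original stability condition. Stationarity is not needed: after an exact warmup, the bounds hold at every step. A separate example shows that both constants are optimal whenever the residual bound is the smaller one.
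\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model that runs on several devices exchanges large activations at every denoising step. Consecutive activations are close, so CompactFusion~\cite{compact} sends a compressed residual and feeds the compression error back into the next message. Its main theoretical result, Proposition~3.1 of~\cite{compact}, compares this \textbf{residual compression} with \textbf{naive compression} of the full activation.

The proof in~\cite{compact}, which is the only earlier proof we know, has three stages. \textbf{(1)}~It bounds the compression error and the propagated error. \textbf{(2)}~It assembles these bounds into a recurrence linking consecutive steps. \textbf{(3)}~It assumes stationarity and solves the associated fixed-point equation. The stages are carried out once for each scheme, in two auxiliary propositions, and the two answers are then divided.

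We start from a different question: \textbf{how large can the error be at a step where it does not fall?} At such a step the current error dominates the previous one, so there is only one unknown. A stationary step is of this kind, and so is the first step at which a proposed bound would fail. This viewpoint has three benefits:
\begin{itemize}
\item \textbf{One inequality serves both schemes.} It replaces the two auxiliary propositions, their recurrences and their fixed-point equations. The schemes differ only in the vector given to the compressor.
\item \textbf{Stationarity becomes a special case.} The same lines bound the error throughout a finite run.
\item \textbf{The formula is explained.} The two bounds share a factor that cancels in the ratio, and the stability condition says that a feedback loop has gain below one.
\end{itemize}
The complete proof is Appendix~\ref{app:proof}. It invokes no outside result except Pythagoras' theorem.

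\section{Preliminaries on Compression}\label{sec:prelim}

Suppose that a sender and a receiver share a base $b$. To communicate a vector $a$, the sender transmits $C(a-b)$ for a compressor $C$, and the receiver forms $b+C(a-b)$. Taking $b$ to be the previous reconstruction gives \textbf{predictive coding}, whose benefit is classically measured by comparing the energies of the signal and the residual~\cite{jayant}. The same update underlies EF21~\cite{ef21}. Treating all choices of $b$ together is the \textbf{shifted compression} viewpoint of Shulgin and Richt\'arik~\cite{shifted}, which we adopt.

Several analyses concern nearby models. Chraibi et al.~\cite{chraibi} study fixed-point iterations with unbiased compression of either iterates or differences, using a recurrence and a Lyapunov function. MoDiff~\cite{modiff} bounds the error of the residual update in diffusion models for a given input sequence, which does not react to earlier errors. Tight rates for error feedback in optimization appear in~\cite{tight1,tight2}.

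Our model, our assumptions and the two orthogonal decompositions in \eqref{eq:split} are taken from~\cite{compact}. Bounding a signal by a fraction of itself plus an input is the \textbf{small-gain argument} of Zames~\cite{zames}, and examining the first violation of a bound is a standard device. Our contribution is to use these ideas to shorten the proof, together with the example showing that the constants are optimal.

\section{Method}\label{sec:method}

We first state the bound (Section~\ref{sec:gain}) and then show that it cannot be improved (Section~\ref{sec:sharp}). The first part does not depend on the second.

\subsection{Bounding the Error via a Single Gain Inequality}\label{sec:gain}

\textbf{Problem Formulation.} The exact activations are random vectors in $\mathbb{R}^d$ with $a_t=f_t(a_{t-1})$. For $t\ge2$, a compressed run computes $a_t^*=f_t(\tilde a_{t-1})$ from its last reconstruction and sets
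\begin{equation}\label{eq:scheme}
z_t=a_t^*-b_t,\qquad \tilde a_t=b_t+C_\delta(z_t),\qquad
b_t=\begin{cases}0&\text{(naive)},\\ \tilde a_{t-1}&\text{(residual)}.\end{cases}
\end{equation}
The residual case includes error feedback, because $z_t$ is the new difference $a_t^*-a_{t-1}^*$ plus the untransmitted remainder $a_{t-1}^*-\tilde a_{t-1}$. The mean squared error is $m_t=\E|\tilde a_t-a_t|^2$, where $|\cdot|$ is the Euclidean norm. As in~\cite{compact}, \emph{steady state} means $m_t=m_{t-1}$, and an \emph{exact warmup} means $\tilde a_1=a_1$.

\textbf{Assumptions.} Each $f_t$ is $L$-Lipschitz with $L<1$. The mean squared error of the compressor is at most $1-\delta$ times the mean square of its input. Activations and their exact increments have mean squares at most $\sigma_a^2$ and $\sigma_\Delta^2$, and certain error terms are uncorrelated. Appendix~\ref{app:ass} states these conditions precisely. We define the \emph{gain}
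\[
g=\frac{1-\delta}{1-L^2}.
\]
The stability condition of~\cite{compact}, namely $\delta>1-\frac{1-L^2}{L^2+1}$, is then equivalent to
\begin{equation}\label{eq:stable}
g\,(1+L^2)<1.
\end{equation}

\begin{proposition}[Steady-State Error Bound]\label{prop:main}
Let Assumptions~\ref{a:lip}--\ref{a:orth} hold, and for the residual scheme assume also \eqref{eq:stable}. The error $m_t$ of the two schemes is at most
\[
\vn=g\,\sigma_a^2
\qquad\text{and}\qquad
\vr=\frac{g\,\sigma_\Delta^2}{1-g(1+L^2)}
=\frac{(1-\delta)\,\sigma_\Delta^2}{1-L^2-(1-\delta)(L^2+1)},
\]
respectively, in each of the following situations:
\begin{enumerate}
\item[(i)] at any step with $m_t\ge m_{t-1}$, and in particular in steady state;
\item[(ii)] at every step of a run with an exact warmup.
\end{enumerate}
Whenever $\vn\neq0$, the two bounds satisfy
\begin{equation}\label{eq:ratio}
\frac{\vr}{\vn}
=\frac{\sigma_\Delta^2}{\sigma_a^2}\cdot\frac{1}{1-g(1+L^2)}
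=\frac{\sigma_\Delta^2}{\sigma_a^2}\cdot\frac{1-L^2}{1-L^2-(1-\delta)(L^2+1)}.
\end{equation}
\end{proposition}

The steady-state case of (i), together with \eqref{eq:ratio}, is Proposition~3.1 of~\cite{compact} and both of its auxiliary propositions. The proof in Appendix~\ref{app:proof} shows that
\[
m_t\le g\,\E|z_t|^2\qquad\text{whenever } m_t\ge m_{t-1}.
\]
Naive compression supplies an input of energy at most $\sigma_a^2$. Residual compression supplies at most $\sigma_\Delta^2$ plus $1+L^2$ times the error itself. One trip around this loop multiplies the error by at most $g(1+L^2)$, which accounts for both \eqref{eq:stable} and the second factor in \eqref{eq:ratio}.

\subsection{Matching the Bounds with a Worst-Case Process}\label{sec:sharp}

A ratio of upper bounds need not be a ratio of actual errors. In the regime that motivates residual compression, however, a single process attains both bounds in the limit.

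\begin{proposition}[Sharpness]\label{prop:sharp}
Let $0\le L<1$, $0<\delta<1$ and $\sigma_a,\sigma_\Delta>0$ satisfy \eqref{eq:stable} and $\vr\le\vn$. There are a process in $\mathbb{R}^4$ and a compressor such that both schemes, started with an exact warmup, satisfy Assumptions~\ref{a:lip}--\ref{a:orth} and have errors converging to $\vn$ and $\vr$, respectively.
\end{proposition}

The construction is in Appendix~\ref{app:sharp}. For these parameters, \eqref{eq:ratio} is therefore exactly the ratio of the two worst-case errors.

\section{Conclusion}

The comparison between naive and residual compression reduces to one inequality, applied at one step where the error does not fall. This recovers the result of~\cite{compact} in full, without forming a recurrence or assuming stationarity.

\appendix

\section{Limitations}

First, the original proof is already elementary, so the saving is modest in absolute terms. We keep its two uses of Pythagoras' theorem and remove the recurrences built on them. Those recurrences, if iterated, would also yield part~(ii), as well as a geometric rate for forgetting an inexact start. Our argument gives no such rate, and Proposition~3.1 of~\cite{compact} asserts none.

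Second, we inherit the contraction and uncorrelatedness hypotheses of~\cite{compact}, and we make no claim that trained diffusion models satisfy them. Likewise, Proposition~\ref{prop:sharp} concerns the whole class of $\delta$-compressors, and a particular quantizer may do better.

\section{Compression Error Analysis}\label{app:analysis}

\subsection{Definitions}

All random vectors have finite second moments. We write $\|X\|^2=\E|X|^2$, and we call $X$ and $Y$ \emph{orthogonal} if $\E\langle X,Y\rangle=0$. The total error, compression error, propagated error and exact increment are
\[
\tilde e_t=\tilde a_t-a_t,\qquad e_t=\tilde a_t-a_t^*,\qquad
\eta_t=a_t^*-a_t,\qquad \Delta a_t=a_t-a_{t-1}.
\]
Thus $m_t=\|\tilde e_t\|^2$ and $\eta_t=f_t(\tilde a_{t-1})-f_t(a_{t-1})$, while \eqref{eq:scheme} gives $e_t=C_\delta(z_t)-z_t$ in both schemes. Directly from the definitions,
\begin{equation}\label{eq:split}
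\tilde e_t=e_t+\eta_t,\qquad\qquad
a_t^*-\tilde a_{t-1}=\Delta a_t+\eta_t-\tilde e_{t-1}.
\end{equation}

\subsection{Assumptions}\label{app:ass}

These are the five assumptions of~\cite{compact}, where $\eta_t$ is also denoted $\delta f_t$. They are imposed for $t\ge2$ on the run being analyzed.

\begin{assumption}[Contraction]\label{a:lip}
$|f_t(x)-f_t(y)|\le L|x-y|$ for all $x,y$, where $0\le L<1$.
\end{assumption}
\begin{assumption}[$\delta$-Compressor]\label{a:comp}
$\|C_\delta(z)-z\|^2\le(1-\delta)\|z\|^2$ for every input $z$, where $0<\delta\le1$.
\end{assumption}
\begin{assumption}[Bounded Increments]\label{a:inc}
$\|\Delta a_t\|^2\le\sigma_\Delta^2$.
\end{assumption}
\begin{assumption}[Bounded Activations]\label{a:act}
$\|a_t^*\|^2\le\sigma_a^2$.
\end{assumption}
\begin{assumption}[Uncorrelated Errors]\label{a:orth}
The vectors $e_t$ and $\eta_t$ are orthogonal, and the vectors $\Delta a_t$, $\eta_t$ and $\tilde e_{t-1}$ are pairwise orthogonal.
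\end{assumption}

\subsection{Error Analysis for Both Schemes}\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that $m_{t-1}\le m_t$. Then $\|\eta_t\|^2\le L^2m_t$ by Assumption~\ref{a:lip}. Both sums in \eqref{eq:split} are orthogonal by Assumption~\ref{a:orth}. The first sum and Assumption~\ref{a:comp} give
\[
(1-L^2)\,m_t\;\le\;m_t-\|\eta_t\|^2\;=\;\|e_t\|^2\;\le\;(1-\delta)\|z_t\|^2.
\]
The input $z_t$ is either $a_t^*$ or the second sum in \eqref{eq:split}. Hence, by Assumptions~\ref{a:inc} and~\ref{a:act},
\[
m_t\;\le\;g\|z_t\|^2\;\le\;
\begin{cases}
g\,\sigma_a^2&\text{(naive)},\\
g\,(\sigma_\Delta^2+L^2m_t+m_t)&\text{(residual)}.
\end{cases}
\]
The first line is $m_t\le\vn$, and by \eqref{eq:stable} the second rearranges to $m_t\le\vr$. This proves (i). If $m_1=0$, the error would have to increase at the first step where it exceeds its bound, which contradicts (i). This proves (ii). Cancelling $g$ gives \eqref{eq:ratio}.
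\end{proof}

\subsection{Analysis of the Worst Case}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Condition \eqref{eq:stable} gives $gL^2<1/2$, and $\vr\le\vn$ gives $\sigma_\Delta\le\sigma_a$. Define $r>0$ by
\[
r^2=\sigma_a^2-L^2\vn=(1-gL^2)\,\sigma_a^2.
\]
Then $2r>\sigma_\Delta$, so there is a complex number $\omega$ with $|\omega|=1$ and $r|\omega-1|=\sigma_\Delta$. On $\mathbb{C}^2=\mathbb{R}^4$ with its real inner product, take
\[
a_t=(0,r\omega^t),\qquad f_t(p,q)=(iLp,\;r\omega^t),\qquad
C_\delta(z)=z+\sqrt{1-\delta}\;|z|\,(\xi,0),
\]
where $\xi$ is a fresh, independent, uniform sign at each call. Assumption~\ref{a:lip} holds, and Assumptions~\ref{a:comp} and~\ref{a:inc} hold with equality.

In either scheme, $\tilde e_{t-1}$ and $\eta_t=iL\tilde e_{t-1}$ are perpendicular vectors in the first complex coordinate, while $\Delta a_t$ lies in the second. The fresh sign makes $e_t$ orthogonal to $\eta_t$. So Assumption~\ref{a:orth} holds. Since $a_t^*=a_t+\eta_t$ has mean square $r^2+L^2m_{t-1}$, we obtain
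\[
m_t=L^2m_{t-1}+(1-\delta)\cdot
\begin{cases}
r^2+L^2m_{t-1}&\text{(naive)},\\
\sigma_\Delta^2+(1+L^2)\,m_{t-1}&\text{(residual)}.
\end{cases}
\]
These affine maps have fixed points $\vn$ and $\vr$, respectively. Their slopes are nonnegative and at most $L^2+(1-\delta)(1+L^2)$, which is below $1$ by \eqref{eq:stable}. Starting from $m_1=0$, each sequence therefore converges to its fixed point from below. Finally, $m_{t-1}\le\vn$ in both runs, so $\|a_t^*\|^2\le r^2+L^2\vn=\sigma_a^2$, which is Assumption~\ref{a:act}.
\end{proof}

\end{document}
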